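# Empirical Risk Minimization without Individual Convexity: Tight Bounds under a Convex Empirical Risk

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang, Yang and Jin (2017) analyze empirical risk minimization (ERM) with smooth losses under two convexity conditions. If every loss is convex, the excess risk is $\widetilde O(d/n+1/\sqrt n)$, and under strong convexity a dimension-free bound holds once $n=\widetilde\Omega(\kappa d)$. If only the empirical risk is convex, these become $\widetilde O(\sqrt{d/n})$ and $n=\widetilde\Omega(\kappa^2d)$. We show that this deterioration is real, and determine when it disappears.

Suppose the empirical risk is nonconvex with probability at most $e^{-b}$, where $1\le b\le d$. First, for $\sqrt{b/(dn)}\le\varepsilon\le\sqrt{d/n}$, the worst-case excess risk of $\varepsilon$-approximate empirical minimizers is
$$\frac dn+\min\Big\{\sqrt{\frac dn},\ \frac{\varepsilon d}{b}\Big\}$$
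up to one factor of $\log n$. Second, for approximate minimizers the threshold $\kappa^2d$ is necessary when $b\ll d$, and it falls to $\widetilde O(\kappa d)$ when $b$ reaches $d$. Finally, we give lower bounds for exact ERM, which show that the original high-probability theorems are tight as stated.

**Keywords:** Empirical Risk Minimization, Stochastic Convex Optimization, Lower Bounds

## 1 Introduction

In stochastic convex optimization, the goal is to solve
$$\min_{w\in\mathcal W}\ F(w)=\mathrm E_{f\sim\mathbb P}[f(w)],$$
where $\mathcal W\subset\mathbb R^d$ and $F$ are convex. Given i.i.d. functions $f_1,\dots,f_n$, ERM minimizes $\widehat F=\frac1n\sum_if_i$. Let $w_*$ minimize $F$ over $\mathcal W$, and let $F_*=F(w_*)$. We study the excess risk of the worst $\varepsilon$-minimizer,
$$\mathcal R_\varepsilon=\max\Big\{F(w)-F_*:\ w\in\mathcal W,\ \widehat F(w)\le\min_{\mathcal W}\widehat F+\varepsilon\Big\}.$$
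Exact ERM is the case $\varepsilon=0$.

Zhang, Yang and Jin (2017), henceforth ZYJ, allow the individual functions to be nonconvex in their Theorems 5 and 7, provided that $\widehat F$ is convex. This keeps ERM tractable, but the guarantees are weaker. The rate loses a factor of up to $\sqrt d$. When $F$ is strongly convex, the sample size needed for their $O(1/n^2)$-type bound grows by the condition number $\kappa$ (their Remark 6).

These losses could be artifacts. The proofs use convexity of $\widehat F$ only for the first-order optimality condition, which holds without it. We therefore ask how much a convex empirical risk helps generalization. The answer depends on the probability $e^{-b}$ with which convexity fails.

**Table 1.** Bounds for nonnegative smooth losses on a bounded domain. The middle column takes $F_*=O(1)$, with $\varepsilon=0$ for ZYJ and $\varepsilon=1/\sqrt n$ for this work. The last column gives the sample size beyond which $\mathcal R_\varepsilon$ is dimension-free, up to logarithms.

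| Condition | Risk, $F$ convex | Threshold, $F$ strongly convex |
|---|---|---|
| ZYJ, every $f$ convex | $\widetilde O(d/n+1/\sqrt n)$ | $\widetilde O(\kappa d)$ |
| ZYJ, $\widehat F$ convex | $\widetilde O(\sqrt{d/n})$ | $\widetilde O(\kappa^2d)$ |
| This work, $b\le\sqrt d$ | $\widetilde\Theta(\sqrt{d/n})$ | $\widetilde\Theta(\kappa^2d)$ |
| This work, $b=d^\alpha$, $\frac12<\alpha<1$ | $\widetilde\Theta(d/n+d^{1-\alpha}/\sqrt n)$ | $\widetilde\Theta(\kappa^2d)$ |
| This work, $b\ge d$ | $\widetilde\Theta(d/n+1/\sqrt n)$ | $\widetilde O(\kappa d)$ |

Our contributions are as follows.

- We construct problems where $\widehat F$ is convex with probability $1-e^{-b}$, yet an optimization error $\varepsilon$ becomes an excess risk of order $\varepsilon d/b$ (Theorem 1).
- We prove a matching upper bound (Theorem 2 and Corollary 3). The main step shows that if $\widehat F$ is rarely nonconvex, it usually retains about a fraction $b/d$ of the curvature of $F$.
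- For exact ERM, we show that the high-probability statements of ZYJ are tight (Theorem 4). Without empirical convexity, exact ERM loses a full factor $d$ up to the threshold $\kappa^2d$ (Theorem 5).

## 2 Related Work

### 2.1 ERM with Convex Losses

Shalev-Shwartz et al. (2009) showed that ERM can fail in high dimension. Feldman (2016) proved lower bounds linear in $d$, also for smooth losses, by giving random nonnegative weights to exponentially many disjoint spherical caps. Our examples use his caps, with signed weights whose mean is tuned to the largest empirical fluctuation.

Burla and Livni (2026) showed that all empirical minimizers can overfit in linear dimension. Steering a solution through coordinates that record the sample, as we do in Theorem 4, is also a known device (e.g., Schliserman et al., 2024).

No construction with convex Lipschitz losses can give $\sqrt{d/n}$, because Carmon et al. (2023) bound the risk of all $O(1/\sqrt n)$-minimizers by $\widetilde O(d/n+1/\sqrt n)$.

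### 2.2 Learning without Individual Convexity

Mei et al. (2018) and Xu and Zeevi (2020) analyze nonconvex losses through uniform convergence of gradients, without exploiting convexity of $\widehat F$. Convex sums of nonconvex functions are also studied in finite-sum optimization (Shalev-Shwartz, 2016).

Zhang and Zhou (2019) obtain dimension-free fast rates for stochastic approximation without individual convexity. Our lower bounds are therefore limitations of ERM rather than of the learning problem. We know of no earlier risk bound in terms of the probability that $\widehat F$ is convex.

## 3 Tight Rates of ERM

Throughout, $c$ and $C$ denote positive absolute constants that may change from line to line. We assume that $d$ exceeds an absolute constant and that $n\ge d$, and we write $D=d\log n$.

### 3.1 Assumptions

**Assumption 1.** $\mathcal W\subset\mathbb R^d$ is compact, convex, and contained in a ball of radius $R$.

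**Assumption 2.** Every $f$ is nonnegative and $L$-smooth on $\mathbb R^d$, and $F$ is finite.

**Assumption 3.** $F$ is $\lambda$-strongly convex on $\mathcal W$ for some $\lambda\ge0$. We put $\kappa=L/\lambda$, so plain convexity is the case $\kappa=\infty$.

**Assumption 4.** $\widehat F$ is convex on $\mathcal W$ with probability at least $1-e^{-b}$.

**Remark 1.** Almost sure convexity of $\widehat F$ is the same as individual convexity. Indeed, if $f$ is nonconvex with positive probability, then by separability it violates the tangent inequality at some fixed pair of points with positive probability. All $n$ functions may then do so together. The condition of ZYJ is thus more general only when it is read as an event, and Assumption 4 records the probability of that event.

**Remark 2.** Assumption 2 gives the self-bounding inequality $\|\nabla f\|^2\le2Lf$ (cf. Srebro et al., 2010). Hence $\sqrt f$ is $\sqrt{L/2}$-Lipschitz, and
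$$|f(u)-f(v)|\le\|u-v\|\sqrt{L\,(f(u)+f(v))}.\tag{1}$$

### 3.2 Risk Bounds for Approximate Minimizers

We begin with the lower bound.

**Theorem 1.** *Let $L,R,\varepsilon>0$, $0\le\lambda\le L/2$, $0<F_0\le LR^2$ and $b\ge1$. There is a distribution satisfying Assumptions 1–4 on the ball of radius $R$, with $F_*=F_0$, such that with probability at least $0.9$, $\widehat F$ is convex on $\mathbb R^d$ and*
$$\mathcal R_\varepsilon\ge c\min\Big\{F_*\sqrt{\frac dn},\ \ \kappa\varepsilon\sqrt{\frac dn},\ \ \frac{\varepsilon d}b\Big\}.$$

The next theorem shows that the factor $d/b$ is the worst possible.

**Theorem 2.** *Suppose Assumptions 1–4 hold, $n\ge D$, and $C\log n\le b\le D$. Put $K=D/b$. For every $\varepsilon\ge0$,*
$$\mathrm E\,\mathcal R_\varepsilon\le C\Big(K\varepsilon+R\sqrt{\frac{KLF_*}n}+\frac{LR^2D}n\Big).\tag{2}$$
*Furthermore, if $\lambda>0$ and $n\ge C\kappa D$, then with probability at least $0.9$,*
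$$\mathcal R_\varepsilon\le CK\Big(\varepsilon+\frac{\kappa F_*}n\Big).\tag{3}$$
*If $n\ge C\kappa^2D$, then (3) holds without the factor $K$.*

The last sentence is the analogue of ZYJ's Theorem 5 for $\varepsilon$-minimizers, included for comparison.

**Corollary 3.** *Let $n\ge D$, $1\le b\le d$ and $\sqrt{b/(dn)}\le\varepsilon\le\sqrt{d/n}$, and define*
$$\Psi=\frac dn+\min\Big\{\sqrt{\frac dn},\frac{\varepsilon d}b\Big\}.$$
*Over all problems satisfying Assumptions 1–4 with $L=R=1$, $\lambda=0$ and $F_*\le1$,*
$$c\,\Psi\le\sup\mathrm E\,\mathcal R_\varepsilon\le C\,\Psi\log n.$$

**Remark 3.** For constant $b$, an optimization error of order $1/\sqrt{dn}$ already permits risk $\sqrt{d/n}$. At the usual tolerance $\varepsilon=1/\sqrt n$, that risk persists until the failure probability falls below $e^{-\sqrt d}$. At failure probability $e^{-d}$, the rate for individually convex losses is recovered.

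**Remark 4.** In the strongly convex case, take $\varepsilon=\kappa F_*/n$ and $n\ge\kappa^2$. Theorem 1 gives
$$\mathcal R_\varepsilon\ge c\,\frac{\kappa F_*}n\min\Big\{\sqrt{\frac{\kappa^2d}n},\ \frac db\Big\}.$$
When $b\ll d$, a dimension-free bound therefore requires $n=\Omega(\kappa^2d)$. The factor $K$ in (3) is optimal up to $\log n$ when $\kappa^2\le n\le\kappa^2b^2/d$. For $b=D$, (3) removes the extra factor $\kappa$ from the threshold of ZYJ without assuming individual convexity.

### 3.3 Risk Bounds for Exact Minimizers

The theorems of ZYJ concern exact ERM and hold with probability $1-2\delta$, at a cost polylogarithmic in $1/\delta$. The next result addresses statements of this form.

**Theorem 4.** *Let $L,R>0$ and $0\le\lambda\le cL$. There is a problem satisfying Assumptions 1–3, with $F_*\le LR^2$ and $\|\nabla f\|\le LR$ on $\mathcal W$, for which $\widehat F$ is convex on $\mathcal W$ with probability at least $0.98$. With probability at least $c\,d^{-4}e^{-Cn/\kappa^2}$, $\widehat F$ is convex on $\mathcal W$, has a unique minimizer there, and*
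$$\mathcal R_0\ge cLR^2\sqrt{d/n}.$$

**Remark 5.** Taking $\lambda=0$ and $\delta\asymp d^{-4}$ shows that ZYJ's Theorem 7 is tight up to logarithms.

For their Theorem 5, let $\kappa^2\log d\le n\le c\kappa^2d$ and $\log(1/\delta)=Cn/\kappa^2$. Their dimension-free bound would be
$$O\Big(\frac{L^2R^2\log^2(1/\delta)}{\lambda n^2}+\frac{\kappa F_*\log(1/\delta)}n\Big)=O\Big(\frac{LR^2}\kappa\Big).$$
Theorem 4 exceeds this by a factor of order $\sqrt{\kappa^2d/n}$. Any threshold valid for all $\delta\ge e^{-d}$ must therefore be of order at least $\kappa^2d$.

Finally, we drop Assumption 4, which the proofs of ZYJ do not need.

**Theorem 5.** *Let $L,R,\lambda>0$ and $\kappa d\le n\le c\kappa^2d$. There is a problem satisfying Assumptions 1–3, with $F_*>0$ and $\nabla f(w_*)=0$ for every $f$, such that with probability at least $0.9$, every empirical minimizer has excess risk at least $c\,\kappa dF_*/n$.*

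## 4 Analysis

The proofs of the auxiliary Lemmas 2–5 are in the appendices.

### 4.1 The Key Idea

For the lower bound, we give each of $e^{\Theta(d)}$ caps an independent random curvature. The largest empirical fluctuation has size $\sqrt{d/n}$. It exceeds its typical value by a relative amount of order $b/d$ only with probability $e^{-b}$. Setting the mean curvature at that level keeps $\widehat F$ convex while leaving one cap almost flat.

The upper bound shows that this margin is unavoidable. If $\widehat F$ were often much flatter, resampling a small block of the data would destroy convexity too often. This is an anti-concentration statement in the spirit of Nazarov's (2003) inequality for Gaussian polytopes. We then use the margin to compare an empirical minimizer with its average over resampled data. The average generalizes by the standard stability argument (Bousquet and Elisseeff, 2002).

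For $u,v\in\mathcal W$, define
$$Z_f(u,v)=f(v)-f(u)-\langle\nabla f(u),v-u\rangle.$$
Let $\mu(u,v)$, $\sigma^2(u,v)$ and $\widehat Z(u,v)$ be its mean, variance and sample mean. Smoothness gives $|Z_f|\le B:=2LR^2$. The function $\widehat F$ is convex on $\mathcal W$ exactly when $\widehat Z\ge0$ for all pairs.

### 4.2 Proof of Theorem 2

We use two lemmas.

**Lemma 1.** *Under the conditions of Theorem 2, there is an integer $J$ with $2\le J\le\min\{CK,D\}$ such that, with probability at least $1-3/n$,*
$$\widehat Z(u,v)\ge\frac1J\Big(\mu(u,v)-\frac{CBD}n\Big)\quad\text{for all }u,v\in\mathcal W.$$

**Lemma 2.** *Suppose Assumptions 1 and 2 hold and $n\ge D$. For an absolute constant $C_0\ge1$, with probability at least $1-1/n$,*
$$\mu-\widehat Z\le C_0\big(\sigma\sqrt{D/n}+BD/n\big)\quad\text{on }\mathcal W\times\mathcal W.$$

Let $S=(f_1,\dots,f_n)$, and let $\widetilde w=\widetilde w(S)$ be a measurable choice of an $\varepsilon$-minimizer attaining $\mathcal R_\varepsilon$. Put
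$$r=\mathrm E\,\mathcal R_\varepsilon,\qquad V=\mathrm E\|\widetilde w-\mathrm E\widetilde w\|^2.$$
Form $S'$ by replacing each $f_i$ with a fresh copy, independently with probability $\gamma=1/(2J)$. Set $w'=\widetilde w(S')$ and $\bar w=\mathrm E[w'\mid S]\in\mathcal W$. With $\widehat F$ always referring to $S$, define
$$G=\mathrm E[F(\widetilde w)-\widehat F(\widetilde w)],\qquad\bar G=\mathrm E[F(\bar w)-\widehat F(\bar w)],\qquad h=\mathrm E[\widehat F(\widetilde w)-\widehat F(\bar w)].$$
Since $\widetilde w$ is an $\varepsilon$-minimizer, $h\le\varepsilon$ and $r\le G+\varepsilon$.

*Comparing $G$ with $\bar G$.* Each $f_i$ belongs to $S'$ with probability $1-\gamma$ and is otherwise independent of $S'$. Hence $\mathrm E\widehat F(w')=\mathrm E\widehat F(\widetilde w)+\gamma G$. Since $\mathrm E[w'-\bar w\mid S]=0$, the linear terms in $Z_f$ vanish in expectation, and
$$\mathrm E\,\widehat Z(\bar w,w')=\gamma G+h,\qquad\mathrm E\,\mu(\bar w,w')=G+h-\bar G.$$
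Apply Lemma 1 to the pair $(\bar w,w')$, using $\widehat Z-\mu/J\ge-2B$ on the exceptional event. Since $J\le D$, this gives
$$J(\gamma G+h)\ge G+h-\bar G-CBD/n.$$
As $J\gamma=1/2$, we conclude that
$$r\le2J\varepsilon+2\bar G+CBD/n.\tag{4}$$

*Bounding $\bar G$.* Let $\widetilde w=\sum_{I\subseteq[n]}\widetilde w_I$ be the orthogonal Efron–Stein decomposition (O'Donnell, 2014, Chapter 8). Here $\widetilde w_I$ depends only on $(f_i)_{i\in I}$ and has mean zero in each of these variables. Then $\bar w=\sum_I(1-\gamma)^{|I|}\widetilde w_I$.

Let $\bar w^{(i)}$ be $\bar w$ computed with $f_i$ replaced by an independent copy. Since $2je^{-2\gamma j}\le1/(e\gamma)\le J$,
$$\sum_i\mathrm E\|\bar w^{(i)}-\bar w\|^2=2\sum_I|I|(1-\gamma)^{2|I|}\,\mathrm E\|\widetilde w_I\|^2\le JV.$$
Moreover, $\bar G=\frac1n\sum_i\mathrm E[f_i(\bar w^{(i)})-f_i(\bar w)]$. By (1) and the Cauchy–Schwarz inequality,
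$$\bar G\le\sqrt{\frac{JLV}n\,\mathrm E\big[F(\bar w)+\widehat F(\bar w)\big]}.$$
If $\bar G>0$, then $\mathrm E\widehat F(\bar w)\le\mathrm EF(\bar w)\le F_*+r$, by Jensen's inequality. Using $V\le R^2$, we obtain in all cases
$$2\bar G\le2\sqrt{\frac{2JLV(F_*+r)}n}\le2\sqrt{\frac{2JLVF_*}n}+\frac r4+\frac{8JLR^2}n.\tag{5}$$
Substituting (5) and $V\le R^2$ into (4) proves (2).

If $\lambda>0$, then $V\le2r/\lambda$, so the first term on the right of (5) is at most $r/4+16J\kappa F_*/n$. This gives
$$\mathrm E\,\mathcal R_\varepsilon\le CK\Big(\varepsilon+\frac{\kappa F_*}n\Big)+\frac{CLR^2D}n.\tag{6}$$

*A bound without Assumption 4.* Every $\varepsilon$-minimizer $w$ satisfies
$$F(w)-F_*\le\varepsilon+\langle\nabla F(w_*)-\nabla\widehat F(w_*),w-w_*\rangle+(\mu-\widehat Z)(w_*,w).$$
Self-bounding gives $\mathrm E\|\nabla F(w_*)-\nabla\widehat F(w_*)\|^2\le2LF_*/n$. Together with Lemma 2 and $\sigma\le B$, this yields
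$$\mathrm E\,\mathcal R_\varepsilon\le\varepsilon+CR\sqrt{LF_*/n}+CLR^2\sqrt{D/n}.\tag{7}$$

*Localization.* Consider the problem restricted to $\mathcal W_\rho=\{w\in\mathcal W:\|w-w_*\|\le\rho\}$. It satisfies the same assumptions with $R=\rho$. If $n\ge C\kappa D$, then (6) bounds its expected worst risk by
$$A+\lambda\rho^2/80,\qquad A=CK(\varepsilon+\kappa F_*/n).$$
If $n\ge C\kappa^2D$, then (7) and Young's inequality give the same bound without the factor $K$ in $A$.

Choose $\lambda\rho^2=80A$. (The case $A=0$ follows by letting $\varepsilon\downarrow0$.) By Markov's inequality, with probability at least $0.95$ every restricted $\varepsilon$-minimizer has risk below $40A=\lambda\rho^2/2$. All of them then lie at distance less than $\rho$ from $w_*$.

With probability at least $0.95$, $\widehat F$ is also convex. On both events, the restricted minimum is the minimum over $\mathcal W$. The set of $\varepsilon$-minimizers over $\mathcal W$ is convex, meets the open ball, and avoids its boundary sphere. It therefore lies inside the ball, and $\mathcal R_\varepsilon\le40A$. ∎

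### 4.3 Proof of Lemma 1

We need a version of Kolmogorov's converse exponential inequality.

**Lemma 3.** *Let $Y_1,\dots,Y_m$ be i.i.d. with mean zero, variance $\sigma^2$, and $|Y_i|\le B'$. If $1\le x\le\sigma\sqrt m/(30B')$, then*
$$\Pr\Big[\sum_iY_i\ge x\sigma\sqrt m\Big]\ge e^{-7x^2}.$$

Set $C_1=4032C_0^2$, $C_2=2880C_0^2$ and $J=\lceil C_1K\rceil$. The condition $C\log n\le b\le D$ ensures $2\le J\le D\le n$. Partition $[n]$ into $J$ fixed blocks, each of size between $n/(2J)$ and $2n/J$.

Let $\mathcal E$ be the event that $\widehat F$ is convex, the conclusion of Lemma 2 holds, and some pair $(u,v)$ satisfies
$$\widehat Z<(\mu-C_2BD/n)/J.$$
Since $e^{-b}\le1/n$, it suffices to show that $\Pr[\mathcal E]\le1/n$.

Fix a sample in $\mathcal E$ and such a pair. Convexity gives $\widehat Z\ge0$, so $\mu>C_2BD/n$. Also $\widehat Z<\mu/2$, so Lemma 2 gives $\mu/2\le C_0\sigma\sqrt{D/n}+\mu/4$. Hence
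$$\mu\le4C_0\sigma\sqrt{D/n},\qquad\sigma\ge\frac{C_2B}{4C_0}\sqrt{D/n}.\tag{8}$$

Because $\sum_iZ_{f_i}(u,v)\ge0$, some block has a nonnegative sum. Let $m$ be its size. The sum outside this block is at most $n\widehat Z<2m\mu$.

Resample the block, and apply Lemma 3 to the fresh variables $Y_i=\mu-Z_{f_i'}(u,v)$, with
$$B'=2B,\qquad x=12C_0\sqrt{mD/n}.$$
We have $x\ge1$ because $mD/n\ge1/2$. The second inequality in (8) gives $x\le\sigma\sqrt m/(60B)$. Furthermore, $7x^2\le2016C_0^2D/J\le b/2$.

By the first inequality in (8), $x\sigma\sqrt m\ge3m\mu$. So with probability at least $e^{-b/2}$, the new block has sum at most $-2m\mu$. The total is then negative, and the new empirical risk is nonconvex.

Let $S^j$ be the sample with block $j$ resampled. Each $S^j$ has the same law as $S$, so
$$e^{-b/2}\Pr[\mathcal E]\le\sum_{j=1}^J\Pr[\text{the empirical risk of }S^j\text{ is nonconvex}]\le Je^{-b}.$$
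Thus $\Pr[\mathcal E]\le ne^{-b/2}\le1/n$. ∎

### 4.4 Proof of Theorem 1

Let $k=\lfloor d/400\rfloor$, and let $s$ range over $\{\pm1\}^k$. The following is a globally smooth version of the caps of Feldman (2016).

**Lemma 4.** *There are unit vectors $v_s\in\mathbb R^d$, with first $k$ coordinates $s/\sqrt{8k}$, and nonnegative functions $\phi_s,\phi_0$ on $\mathbb R^d$, with the following properties.*

1. *The $\phi_s$ have disjoint supports and are at most $4$.*
2. *On the unit ball, $\phi_0=0$ and $\phi_s(w)=64(\langle v_s,w\rangle-\frac78)_+^2$. In particular, $\phi_s(v_s)=1$.*
3. *If all $|c_s|\le2$, then $\sum_sc_s\phi_s$ and $\phi_0+\sum_sc_s\phi_s$ are $C$-smooth. If also all $c_s\ge0$, the second function is convex on $\mathbb R^d$.*

We also need to locate the largest fluctuation precisely.

**Lemma 5.** *Let $m\ge d$, and let the $X_s$ be independent sums of $m$ independent uniform signs. There is $x_0\in[c\sqrt{dm},m]$ such that, for all $b\ge1$,*
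$$\Pr[\max_sX_s\ge x_0]\ge0.95,\qquad\Pr[\max_sX_s>x_0+12bm/x_0]\le e^{-b}/10.$$

Take $m=n$. For a small absolute constant $c_1$, define
$$T=\min\{n,\ x_0+12bn/x_0\},\qquad t=\min\{R,\sqrt{\varepsilon/\lambda}\},$$
$$a=c_1\min\{F_0,\ \kappa\varepsilon,\ \varepsilon\sqrt{dn}/b\}.$$
With independent uniform signs $\xi_s$, let
$$f(w)=F_0+\frac\lambda2\|w\|^2+a\Big[\phi_0(w/t)+\sum_s\Big(\frac Tn-\xi_s\Big)\phi_s(w/t)\Big].$$
This function is nonnegative because $4a\le F_0$. It is $L$-smooth because $a\le c_1Lt^2$ and $\lambda\le L/2$. Its mean is $\lambda$-strongly convex, with $w_*=0$ and $F_*=F_0$.

In $\widehat F$, the coefficient of $\phi_s$ is $a(T-X_s)/n$, where $X_s$ sums the $n$ sampled copies of $\xi_s$. Thus $\widehat F$ is convex whenever $\max_sX_s\le T$, and Lemma 5 gives Assumption 4.

With probability at least $0.9$, we have $x_0\le\max_sX_s\le T$. Then $0$ minimizes $\widehat F$, and the maximizing index $s$ satisfies
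$$\widehat F(tv_s)-\widehat F(0)\le\frac{\lambda t^2}2+\frac{12ab}{x_0}\le\varepsilon,$$
$$F(tv_s)-F_*\ge\frac{aT}n\ge ca\sqrt{\frac dn}.$$
This proves the theorem. ∎

### 4.5 Proof of Corollary 3

Theorem 1 gives the second term of $\Psi$. The term $d/n$ follows from Feldman's argument. Take $f=c(\phi_0+\sum_s\xi_s\phi_s)$, with independent Bernoulli variables $\xi_s$ of mean $k/(4n)$. Every $f$ is convex. Each index is absent from the whole sample with probability at least $e^{-k/2}$, so some index $s$ is absent with probability at least $1/2$. Then $v_s$ is an empirical minimizer with risk $ck/(4n)$.

For the upper bound, (7) gives $C\sqrt{d\log n/n}$ for every $b$. The condition on $\varepsilon$ implies $\varepsilon d/b\ge\sqrt{d/(bn)}$, so (7) suffices when $b<C\log n$. Otherwise, (2) also gives $C(\varepsilon d/b+d/n)\log n$, and we take the smaller of the two bounds. ∎

### 4.6 Proof of Theorem 4

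By scaling, take $R=1$. Let $\mathcal W$ be the convex hull of $0$ and the $v_s$, and let $y$ denote the first $k$ coordinates of $w$. Let $\chi$ be the smooth cutoff from Appendix B, which equals $1$ on the unit ball and vanishes outside radius $1.1$.

Draw $j$ uniformly from $[k]$, together with two uniform signs $\xi,\zeta$, all independent. For numbers $T,U\in[0,n]$ chosen below, define
$$f(w)=a\Big[7+\sum_s\Big(\frac Tn-\xi s_j\Big)\phi_s(w)+\chi(w)\Big(\Big(\frac Un-\zeta\Big)\frac{\|w\|^2}2-\Big\langle\xi e_j+\frac{\mathbf 1}{2n},\,y\Big\rangle\Big)\Big].$$
Take $a=c_1L$ with $c_1$ small. Then $f$ is nonnegative and $L$-smooth, $F_*\le L$, and $\|\nabla f\|\le L$ on $\mathcal W$.

Put $N=\sum_i\xi_ie_{j_i}$, $Q=\|N\|_1$ and $H=\sum_i\zeta_i$. On $\mathcal W$,
$$\frac na\widehat F(w)=7n+\sum_s(T-\langle N,s\rangle)\phi_s(w)+\frac{U-H}2\|w\|^2-\langle N+\tfrac12\mathbf 1,y\rangle.\tag{9}$$
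This is convex whenever $Q\le T$ and $H\le U$.

*The bad event.* Let $g=c_2\sqrt n\,k^{-3/2}$ and $\omega=g/(100\sqrt k)$, where $c_2$ is small. Consider the event
$$\min_j|N_j+\tfrac12|\ge g,\qquad T-\omega\le Q\le T,\qquad U-\omega\le H\le U.\tag{10}$$
Let $s=\operatorname{sign}(N+\frac12\mathbf 1)$, so that $\langle N,s\rangle=Q$. Write any other point $w\in\mathcal W$ as a convex combination that puts total weight $\theta>0$ on points other than $v_s$. Then $\|w-v_s\|\le2\theta$.

On the event (10), moving from $v_s$ to $w$ changes (9) as follows:

- The linear term increases by at least $\theta g/\sqrt{8k}$.
- The term containing $\phi_s$ decreases by at most $32\theta\omega$.
- The quadratic term decreases by at most $2\theta\omega$.
- The other cap terms do not decrease.

Since $34\omega<g/\sqrt{8k}$, the unique minimizer is $v_s$.

*Choice of $T$.* Fourier inversion gives, for every integer $z$,
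$$\Pr[N_j=z]\le\frac1{2\pi}\int_{-\pi}^{\pi}\Big(1-\frac{1-\cos t}k\Big)^ndt\le C\sqrt{k/n}.$$
At most $4g$ integers satisfy $|z+\frac12|<g$. By a union bound, the first condition in (10) fails with probability at most $1/400$ when $c_2$ is small.

Changing one observation changes $Q$ by at most $2$, so $\operatorname{Var}Q\le n$ by the Efron–Stein inequality. Hence $|Q-\mathrm EQ|\le20\sqrt n$ except with probability $1/400$.

Let $T_0$ be a $0.99$-quantile of $Q$. With probability at least $0.005$, the first condition in (10) holds and
$$Q\in\mathcal I:=\big[\max\{T_0,\mathrm EQ-20\sqrt n\},\ \mathrm EQ+20\sqrt n\big].$$
Cover $\mathcal I$ by at most $Ck^2$ intervals $[T-\omega,T]$ with $T\in\mathcal I$. For one of them, the first two conditions in (10) hold together with probability at least $c/k^2$. Fix this $T$, and note that $\Pr[Q>T]\le0.01$.

We have $\mathrm EN_j^2=n/k$ and $\mathrm EN_j^4\le4(n/k)^2$. Hölder's inequality gives $\frac12\sqrt{nk}\le\mathrm EQ\le\sqrt{nk}$. For large $d$, it follows that $\frac14\sqrt{nk}\le T\le n$. Thus
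$$F(v_s)-F_*\ge F(v_s)-F(0)\ge\frac an\Big(T-\frac{\sqrt k}2\Big)\ge cL\sqrt{d/n}.$$

*Choice of $U$.* Let $U$ be the smallest integer with the parity of $n$ such that $U\ge\max\{4\sqrt n,\ n\lambda/a\}$. Since $\lambda\le cL$, we have $U<n$. The function $F$ is $\lambda$-strongly convex on $\mathcal W$, and $\Pr[H>U]\le e^{-8}$. So $\widehat F$ is convex with probability at least $0.98$.

The standard entropy estimate for binomial coefficients gives $\Pr[H=z]\ge(2n)^{-1/2}e^{-z^2/n}$ at every support point $z$. The interval $[U-\omega,U]$ contains at least $\omega/2$ such points. The third condition in (10) therefore has probability at least $ck^{-2}e^{-Cn/\kappa^2}$. It is independent of the first two, which completes the proof. ∎

### 4.7 Proof of Theorem 5

By scaling, let $\mathcal W$ be the unit ball. Put $a=c_1L$ and $p=C_3n/(\kappa^2d)$, where $c_1$ is small and $C_3$ is then chosen large. The upper bound on $n$ ensures $p\le1$. Let
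$$f(w)=\frac\lambda2\|w\|^2+a\beta\Big(4-\sum_s\xi_s\phi_s(w)\Big),$$
where $\beta$ is Bernoulli with mean $p$, the $\xi_s$ are uniform signs, and all are independent. Assumptions 1–3 hold, $F(w)=\frac\lambda2\|w\|^2+4ap$, and $\nabla f(0)=0$.

Since $np\ge C_3d$, with probability at least $0.99$ the number $m$ of observations with $\beta=1$ satisfies $m\ge np/2\ge d$. Conditional on such an $m$, Lemma 5 gives, with probability at least $0.95$, an index $s$ with
$$\widehat F(v_s)-\widehat F(0)\le\frac\lambda2-ca\sqrt{\frac{dp}n}=\lambda\Big(\frac12-cc_1\sqrt{C_3}\Big)<0.$$
On the ball of radius $7/8$, we have $\widehat F\ge\widehat F(0)$. Every empirical minimizer therefore lies outside that ball and has risk at least $\lambda/3$. Finally, $\kappa dF_*/n=4c_1C_3\lambda$. ∎

## 5 Conclusions and Future Work

The rate $\sqrt{d/n}$ and the threshold $\kappa^2d$ of ZYJ are real costs of giving up individual convexity. For approximate minimizers, a convex empirical risk removes these costs only when its failure probability is exponentially small in the dimension. Two questions remain open.

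1. We have not determined the risk of exact ERM at fixed confidence under Assumption 4. The bad event in Theorem 4 is rare, and we do not know whether the term $R\sqrt{KLF_*/n}$ in (2) is necessary.
2. In the strongly convex case, the threshold for approximate minimizers is sharp. For $\kappa^2b^2/d\ll n\ll\kappa^2d$, however, a gap remains between Theorem 1 and (3).

## References

- O. Bousquet and A. Elisseeff. Stability and generalization. *JMLR*, 2002.
- T. Burla and R. Livni. All ERMs can fail in stochastic convex optimization: Lower bounds in linear dimension. arXiv:2602.08350, 2026.
- D. Carmon, R. Livni and A. Yehudayoff. The sample complexity of ERMs in stochastic convex optimization. arXiv:2311.05398, 2023.
- V. Feldman. Generalization of ERM in stochastic convex optimization: The dimension strikes back. *NIPS*, 2016.
- S. Mei, Y. Bai and A. Montanari. The landscape of empirical risk for nonconvex losses. *Annals of Statistics*, 2018.
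- F. Nazarov. On the maximal perimeter of a convex set in $\mathbb R^n$ with respect to a Gaussian measure. *Geometric Aspects of Functional Analysis*, 2003.
- R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.
- M. Schliserman, U. Sherman and T. Koren. The dimension strikes back with gradients: Generalization of gradient methods in stochastic convex optimization. arXiv preprint, 2024.
- S. Shalev-Shwartz. SDCA without duality, regularization, and individual convexity. *ICML*, 2016.
- S. Shalev-Shwartz, O. Shamir, N. Srebro and K. Sridharan. Stochastic convex optimization. *COLT*, 2009.
- N. Srebro, K. Sridharan and A. Tewari. Optimistic rates for learning with a smooth loss. arXiv:1009.3896, 2010.
- Y. Xu and A. Zeevi. Towards optimal problem dependent generalization error bounds in statistical learning theory. arXiv preprint, 2020.
- L. Zhang, T. Yang and R. Jin. Empirical risk minimization for stochastic convex optimization: $O(1/n)$- and $O(1/n^2)$-type of risk bounds. arXiv:1702.02030, 2017. Theorem numbers refer to this version.
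- L. Zhang and Z.-H. Zhou. Stochastic approximation of smooth and strongly convex functions: Beyond the $O(1/T)$ convergence rate. *COLT*, 2019.

## Appendix A. Proofs of Lemmas 2 and 3

**Lemma 2.** Take an $(R/n)$-net of $\mathcal W$ with at most $(3n)^d$ points. Since $\log(n(3n)^{2d})\le5D$, Bernstein's inequality and a union bound give the claim for all pairs of net points.

For every $f$, the function $Z_f$ is $2LR$-Lipschitz in its second argument. It is $3LR$-Lipschitz in its first, because
$$Z_f(u,v)-Z_f(u',v)=Z_f(u,u')+\langle\nabla f(u')-\nabla f(u),v-u'\rangle.$$
Moving a pair to the net thus changes each of $\mu$, $\widehat Z$ and $\sigma$ by at most $3B/n$. Enlarging the constant proves the claim. ∎

**Lemma 3.** Split the variables into $q=\lceil2x^2\rceil\le3x^2$ groups, each of size at least $m/(2q)\ge150B'^2/\sigma^2$. The Berry–Esseen theorem, with constant $0.56$, bounds the error of the normal approximation in each group by $0.56/\sqrt{150}<0.05$.

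A standard normal variable exceeds $1$ with probability greater than $0.15$. So each group has sum at least $\sigma\sqrt{m/(2q)}$ with probability at least $0.1$. With probability at least $10^{-q}\ge e^{-7x^2}$, all groups do. The total is then at least $\sigma\sqrt{mq/2}\ge x\sigma\sqrt m$. ∎

## Appendix B. Proof of Lemma 4

Draw $u_s$ independently and uniformly from $\{\pm(d-k)^{-1/2}\}^{d-k}$. By Hoeffding's inequality, the probability that some pair has inner product above $1/8$ is at most $4^ke^{-(d-k)/128}<1$. Fix a choice with no such pair, and put
$$v_s=\big(s/\sqrt{8k},\ \sqrt{7/8}\,u_s\big).$$
These are unit vectors with pairwise inner products at most $1/4$.

Let $\chi:\mathbb R^d\to[0,1]$ be a smooth radial function that equals $1$ for $\|w\|\le1.05$ and $0$ for $\|w\|\ge1.1$, with gradient and Hessian bounded by absolute constants. Define
$$\phi_s(w)=64\chi(w)\big(\langle v_s,w\rangle-\tfrac78\big)_+^2,\qquad\phi_0(w)=C_4(\|w\|-1)_+^2.$$
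A point in the supports of both $\phi_s$ and $\phi_{s'}$ would satisfy
$$1.75\le\langle v_s+v_{s'},w\rangle\le1.1\sqrt{2.5}<1.74,$$
which is impossible. Also $\phi_s\le64(0.225)^2<4$. This proves the first two properties.

Each $\phi_s$ is $C$-smooth. Since the supports are disjoint and closed, $\sum_sc_s\phi_s$ is $2C$-smooth. The function $\phi_0$ is convex and $2C_4$-smooth.

Now suppose all $c_s\in[0,2]$. For $\|w\|<1.05$, every summand of $\phi_0+\sum_sc_s\phi_s$ is convex. For $\|w\|>1.04$, the Hessian of $\phi_0$ is at least $(C_4/13)I$, which dominates that of the remaining sum when $C_4$ is a large absolute constant. The function is therefore locally convex everywhere, and hence convex. ∎

## Appendix C. Proof of Lemma 5

Let $X$ have the law of $X_s$, and let $x_0$ be the largest support point with $2^k\Pr[X\ge x_0]\ge3$. Lemma 3 with $x=\sqrt k/4$ gives
$$2^k\Pr[X\ge\sqrt{km}/4]\ge2^ke^{-7k/16}\ge3,$$
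so $x_0\ge\sqrt{km}/4$. By independence, $\Pr[\max_sX_s<x_0]\le e^{-3}<0.05$.

For every support point $z\ge x_0$,
$$\frac{\Pr[X=z+2]}{\Pr[X=z]}=\frac{m-z}{m+z+2}\le e^{-x_0/m}.$$
Maximality of $x_0$ gives $2^k\Pr[X\ge x_0+2]<3$. Hence, for every integer $j\ge0$,
$$\Pr[\max_sX_s>x_0+2j]\le2^k\Pr[X\ge x_0+2+2j]\le3e^{-jx_0/m}.$$
Take $j=\lceil(b+4)m/x_0\rceil$. Then $2j\le12bm/x_0$, and the right side is at most $e^{-b}/10$. ∎
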